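# Universal recovery from Pauli bases needs $2^{n^{\Omega(1)}}$ settings, even for prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a short, fixed ("universal") list of Pauli bases can serve for all pure states of $n$ qubits, when the full outcome distribution of each basis is recorded. We measure error only by the total variation distance between outcome distributions, averaged over all $3^n$ bases. In this metric, any one state can be learned to constant accuracy from $O(n)$ random bases.

We show that a universal guarantee costs far more. Let $n$ be large and put $\eta=2^{-n^{1/40}}$. For every list of at most $1/\eta$ Pauli bases, there are two orthogonal pure states that are $\eta$-close in each listed basis, yet have average distance at least $1-\eta$. For almost all such lists, the listed distributions can be made exactly equal, using states within $\eta$ of pure ones. We also show that, for a specially chosen ensemble of stabilizer bases in dimension $d=2^n$, preserving the distances between pure states to inverse-polynomial accuracy in $n$ requires $d^{1-\alpha}$ bases. Here $\alpha>0$ is any constant, and the accuracy depends on $\alpha$. The proofs rest on a comparison inequality for the measurement entropy of states built from linear codes.

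## 1 Introduction

A recovery guarantee for random measurements can take two forms. The weak form fixes the unknown state first, and says that most choices of measurements will work for it. The *universal* form says that one choice works for all states at once. For Pauli observables in dimension $d=2^n$, Gross et al. [2] proved the weak form with $O(rd\log^2d)$ observables for states of rank $r$. Liu [1] proved the universal form with $O(rd\log^6d)$, by establishing the restricted isometry property (RIP). Thus universality costs at most a factor polynomial in $n$.

This paper concerns the data that experiments usually collect. One picks a *Pauli setting* $b\in\{X,Y,Z\}^n$, measures every qubit, and keeps the whole distribution of $n$-bit outcomes. Numerical work suggests that such data are much more useful than single expectation values [3]. Recovery from full outcome distributions has been analyzed for Haar-random bases [4], and, one state at a time, for several structured ensembles [5].

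For Pauli settings there is an obvious obstacle. The states $|0^n\rangle\pm|1^n\rangle$ look the same in every setting that contains a $Z$, so almost all settings confuse them. Matrix completion has a similar problem with spiky matrices, and there a uniform bound holds once those matrices are excluded [6]. One might hope for the same here: a short random list should at least separate every pair of states that *most* settings separate. This asks only that the data predict the outcome of a fresh random setting. For a fixed state, $O(n)$ settings are enough for prediction. If each measurement has a bounded number of outcomes, $O(n)$ measurements are enough for all states simultaneously.

We show that the hope is false. Every list of at most $2^{n^{1/40}}$ Pauli settings nearly confuses some pair of pure states that a single shot in a random setting distinguishes almost perfectly. Consequently, at this number of settings no RIP in total variation can hold, even for rank-two differences that are visible to almost every setting. No decoder can avoid the problem.

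The proof has three steps. First, we show that if the support of a random-sign state is drawn from a binary linear code, then shrinking the code can only lower the measurement entropy. Second, we arrange a code so that each listed setting can be given its own parity check. The check lowers the entropy of that setting slightly, and it affects almost no other setting. Third, we amplify this small gap using tensor products and random superpositions.

Several ingredients are borrowed. Reading a polynomial along a line is the standard local decoder for Reed–Muller codes, and it was used with quantum states by Raz [10] and Aaronson [11]. Random-sign subset states appear in [12]. Converting an entropy gap into statistical distance is familiar from zero knowledge [13], and we do it by soft covering [14]. What we add is the comparison inequality, together with an encoding under which uniformly random single-qubit measurements select a line.

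We note that stabilizer states, the source of the pathological cases discussed in [1], cannot explain the effect. There are only $2^{O(n^2)}$ pairs of them, so $O(n^2)$ random settings separate all the pairs that most settings separate.

The closest work in learning theory is Aaronson's uniform bound for two-outcome measurements [7], and the online bounds of [8, 9]. Learnability without uniform convergence is known for specially constructed convex losses [15, 16]. In cryptography, conditional disclosure of secrets asks one to prescribe which of very many tests reveal a hidden bit. Subexponential protocols were given in [17], and a polynomial-cost quantum protocol appeared recently [18]. In that subject the designer chooses the tests, whereas here the tests are the Pauli settings and the list is arbitrary. We do not use those protocols.

Section 2 states the results, section 3 proves the main theorem, and section 4 lists open questions. The remaining proofs are in sections A and B.

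**Notation:** We write $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|$ for the Euclidean or operator norm. A unit vector $\psi$ also stands for the state $\psi\psi^*$. The letters $c,C$ denote positive absolute constants that may change from line to line. For a finite field of characteristic two, $\mathrm{Tr}$ is the trace to $\mathbb F_2$.

## 2 Our Results

Let $\mathcal S_n=\{X,Y,Z\}^n$. We identify a setting $b$ with its product eigenbasis, and define

$$\mathcal D_b(M)=\sum_{e\in b}\langle e,Me\rangle\,ee^*.$$

This is the orthogonal projection onto the span of the Pauli operators that are diagonal in $b$. For density matrices $\rho,\sigma$, put

$$\delta_b(\rho,\sigma)=\tfrac12\|\mathcal D_b(\rho-\sigma)\|_*,\qquad \delta(\rho,\sigma)=\mathbb E_b\,\delta_b(\rho,\sigma),$$

where $b$ is uniform in $\mathcal S_n$. Thus $\delta_b$ is the total variation distance between the two outcome distributions. We use the same notation for any other measurement $b$, and write $\delta_\mu$ for the average over a distribution $\mu$ of measurements.

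### 2.1 Two Upper Bounds

The following consequences of known tools provide the comparison for our lower bounds. Both are proved in section A.

**Proposition 2.1.** *Let $\mu$ be a distribution on $n$-qubit measurements with at most $L$ outcomes, and draw $b_1,\dots,b_m$ independently from $\mu$. Then*

$$\mathbb E\sup_{\rho,\sigma}\Big|\frac1m\sum_j\delta_{b_j}(\rho,\sigma)-\delta_\mu(\rho,\sigma)\Big|\le C\sqrt{Ln/m}.$$

**Proposition 2.2** (following [8, 9]). *There is an estimator $\hat\rho$, computed from the exact outcome distributions of $m$ independent uniform Pauli settings, such that $\mathbb E\,\delta(\hat\rho,\rho)\le2\sqrt{n/m}$ for each fixed state $\rho$.*

### 2.2 The Lower Bound for Pauli Settings

The first proposition is universal, and the second does not depend on the number of outcomes. Our main theorem says that these two features cannot be combined.

**Theorem 2.3.** *Let $n$ be sufficiently large, let $\eta=2^{-n^{1/40}}$, and let $A\subseteq\mathcal S_n$ be any set with $|A|\le1/\eta$.*

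*(a) There are orthogonal pure states $\psi_+,\psi_-$ such that*

$$\delta_b(\psi_+,\psi_-)\le\eta\ \text{ for all }b\in A,\qquad \delta(\psi_+,\psi_-)\ge1-\eta.$$

*(b) Suppose also that any two members of $A$ differ in at least $n/2$ positions. Then $\psi_\pm$ can be chosen together with density matrices $\rho_\pm$ satisfying*

$$\|\rho_\pm-\psi_\pm\psi_\pm^*\|_*\le\eta,\qquad \mathcal D_b(\rho_+)=\mathcal D_b(\rho_-)\ \text{ for all }b\in A.$$

Part (a) rules out stable universal recovery of pure states in the metric $\delta$ from any such list. Part (b) applies even when there is no noise.

**Corollary 2.4.** *Let $n$ be sufficiently large, and draw $m\le1/\eta$ Pauli settings independently and uniformly. With probability at least $1-m^2e^{-n/18}$, the following holds. For every estimator that is a function of the exact outcome distributions, there is a state $\rho$, within $\eta$ of a pure state in nuclear norm, for which $\delta(\hat\rho,\rho)\ge\frac12-\eta$.*

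*Proof.* By Hoeffding's inequality, the hypothesis of part (b) holds with the stated probability. The states $\rho_\pm$ give the same data, and $\delta(\rho_+,\rho_-)\ge1-2\eta$. Apply the triangle inequality. ∎

For Pauli observables, the noiseless recovery error is at most a constant times the nuclear norm of the tail of the spectrum [1, Proposition 2.2]. In Corollary 2.4, the tail beyond rank one has norm at most $\eta$, and the error is nearly $1/2$ in a weaker metric.

### 2.3 The Number of Outcomes

For complete bases, Proposition 2.1 requires about $d$ measurements. This is nearly optimal for general *stabilizer bases*, meaning joint eigenbases of commuting Pauli operators. The ensemble in the next theorem is specially chosen, and the accuracy is inverse polynomial in $n$.

**Theorem 2.5.** *Fix $0<\alpha<1$. For infinitely many $n$ there is a distribution $\mu$ on $n$-qubit stabilizer bases with the following property. For every list $b_1,\dots,b_m$ from the support of $\mu$ with $1\le m\le d^{1-\alpha}$, there are orthogonal pure states with*

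$$\delta_\mu(\psi_+,\psi_-)-\frac1m\sum_j\delta_{b_j}(\psi_+,\psi_-)\ge n^{-4/\alpha}.$$

By Proposition 2.1, a list of size $O(d\,n^{1+8/\alpha})$ achieves a smaller error than this for all pairs of states. Theorem 2.5 is proved in section B.

## 3 Proof of the Lower Bound for Pauli Settings

### 3.1 Overview

For vectors $u,v$ and a basis $b$, define

$$F_b(u,v)=\sum_{e\in b}\big|\mathrm{Re}\,\langle e,u\rangle\overline{\langle e,v\rangle}\big|\ \le\ \|u\|\,\|v\|.$$

If $u,v$ are orthonormal and $\psi_\pm=(u\pm v)/\sqrt2$, then

$$\psi_+\psi_+^*-\psi_-\psi_-^*=uv^*+vu^*,\qquad \delta_b(\psi_+,\psi_-)=F_b(u,v).\tag{1}$$

We will take $v$ to be essentially Gaussian. We then need $u$ to be concentrated on few outcomes in each listed setting, and spread out in most other settings.

To measure concentration, let $\Psi$ be a random vector in dimension $D$ with $\mathbb E\|\Psi\|^2=1$. Put $p_e=|\langle e,\Psi\rangle|^2$, and let $\iota_b$ be a real random variable with law

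$$\Pr[\iota_b\in S]=\mathbb E\sum_{e\in b}p_e\,\mathbf 1[\ln(Dp_e)\in S].$$

For random unit vectors, $\mathbb E\iota_b$ is $\ln D$ minus the mean entropy of the outcome. For a tensor product of independent vectors, measured in a product basis, $\iota_b$ is a sum of independent contributions from the factors. We call $\Psi$ *isotropic* if $\mathbb E\Psi\Psi^*=I/D$.

Throughout this section, $q=2^\ell$ is a sufficiently large power of two. Set

$$k=q-1,\qquad\kappa=q^2,\qquad s=q^6,\qquad n_0=6ks,\qquad\gamma=q^{-6}.$$

We use two lemmas, which are proved below.

**Lemma 3.1.** *There is a number $I_0\ge0$, depending only on $q$, with the following property. For every $A\subseteq\mathcal S_{n_0}$ with $|A|\le2^{q/2}$, there is an isotropic random vector on $n_0$ qubits such that $|\iota_b|\le n_0$ for all $b$, and*

$$\mathbb E\iota_b\ge I_0+5\gamma\ \text{ for all }b\in A,\qquad \mathbb E_b\mathbb E\iota_b\le I_0+\gamma.$$

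**Lemma 3.2.** *Let $\Psi$ be isotropic in dimension $D$, and let $h,\Delta\ge0$. There is a random vector $u$ with $\mathbb E\|u\|^2=1$ such that the following holds. If $v$ is an independent centered complex Gaussian vector with covariance $I/D$, then for every basis $b$,*

$$(1-e^{-\Delta})\Pr[\iota_b\le h-\Delta]\ \le\ 2\,\mathbb EF_b(u,v)\ \le\ \Pr[\iota_b<h+\Delta]^{1/2}+2e^{-\Delta/2}.$$

*Proof of Theorem 2.3.*

**A constant separation.** Let $N=q^{28}$. We first work on a group of $n_1=Nn_0$ qubits, with a set $A\subseteq\mathcal S_{n_1}$ of size at most $2^{q/2}$. Split the group into $N$ blocks, and apply Lemma 3.1 to the restriction of $A$ to each block. Let $\Psi$ be the tensor product of the resulting independent vectors.

Take $h=N(I_0+3\gamma)$ and $\Delta=N\gamma$. Since $N\gamma^2/(2n_0^2)\ge q^2/72$, Hoeffding's inequality gives

$$\Pr[\iota_b<h+\Delta]\le e^{-q^2/72}\quad(b\in A),\qquad \mathbb E_b\Pr[\iota_b>h-\Delta]\le e^{-q^2/72}.$$

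The second bound uses the independence of the blocks of a uniform setting. Let $u,v$ be given by Lemma 3.2.

Fix any set $\mathcal E$ of at most $2^{n_1-q^2}$ Pauli operators that contains the identity. Let $v'$ be the projection of $v$ onto the orthogonal complement of $\{Pu:P\in\mathcal E\}$. Then $\mathbb E\|v-v'\|^2\le2^{-q^2}$, so replacing $v$ by $v'$ changes each $\mathbb EF_b$ by at most $2^{-q^2/2}$. Hence

$$\mathbb EF_b(u,v')\le e^{-q^2/200}\quad(b\in A),\qquad\mathbb E_b\mathbb EF_b(u,v')\ge0.4.$$

We also have $\mathbb E\|u\|\|v'\|\le1$. Therefore the random variable

$$\mathbb E_bF_b(u,v')-\tfrac14\|u\|\|v'\|-4^q\sum_{b\in A}F_b(u,v')$$

has positive mean. Choose an outcome where it is positive. The vectors $u,v'$ are then nonzero and orthogonal. Normalizing them and applying (1) gives orthogonal pure states such that

$$\sum_{b\in A}\delta_b(\psi_+,\psi_-)\le4^{-q},\qquad\delta(\psi_+,\psi_-)\ge\tfrac14.\tag{2}$$

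Moreover, $M=\psi_+\psi_+^*-\psi_-\psi_-^*$ satisfies $\mathrm{tr}(PM)=0$ for all $P\in\mathcal E$.

**Part (a).** Given $n$, let $q$ be the largest power of two with $6q^{37}\le n$. For large $n$ we have $2^{-q/2}\le\eta$, so the given set $A$ has at most $2^{q/2}$ members. There is room for $q^2$ disjoint groups of $n_1$ qubits.

On each group, apply (2) to the restriction of $A$, with $\mathcal E=\{I\}$. Tensor all the plus states together, and likewise all the minus states. Put the unused qubits in the state $|0\rangle$. The two resulting states are orthogonal, and $\delta_b\le q^24^{-q}\le\eta$ for $b\in A$.

For probability distributions $p,p'$ at total variation distance $t$, the overlap $\beta=\sum_e\sqrt{p_ep'_e}$ satisfies $1-t\le\beta\le1-t^2/2$. By (2) and Jensen's inequality, the overlap on one group has mean at most $31/32$ over a uniform setting. Overlaps multiply across groups, and the settings of different groups are independent. Hence

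$$1-\delta(\psi_+,\psi_-)\le(31/32)^{q^2}\le\eta.$$

**Part (b).** Choose the disjoint groups at random. By Hoeffding's inequality for sampling without replacement, two given members of $A$ differ in fewer than $n_1/4$ positions of a given group with probability at most $e^{-n_1/8}$. So we can fix groups for which this never happens.

Work on one group, and again write $A$ for the restricted set. Let $\mathcal E$ consist of the identity and all Pauli operators that are diagonal in two different members of $A$. Then

$$|\mathcal E|\le1+|A|^22^{3n_1/4}\le2^{n_1-q^2}.$$

Use this $\mathcal E$ in the construction. It gives $\mathrm{tr}M=0$, and $\mathcal D_b\mathcal D_{b'}(M)=0$ for distinct $b,b'\in A$. Thus $H=\sum_{b\in A}\mathcal D_b(M)$ satisfies $\mathcal D_b(H)=\mathcal D_b(M)$ for every $b\in A$.

Split $H=H_+-H_-$ into its positive and negative parts. They have a common trace $t$, and $t\le4^{-q}$ by (2). Define

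$$\rho_\pm=\frac{\psi_\pm\psi_\pm^*+H_\mp}{1+t}.$$

The difference $\rho_+-\rho_-=(M-H)/(1+t)$ is annihilated by every $\mathcal D_b$ with $b\in A$. Also $\|\rho_\pm-\psi_\pm\psi_\pm^*\|_*\le2t$. Tensoring over the groups as before preserves equality of the listed distributions, and the total perturbation is at most $2q^24^{-q}\le\eta$. ∎

### 3.2 Proof of Lemma 3.1 (an entropy gap on one block)

We need the comparison inequality and the encoding mentioned in the introduction. When a binary codeword multiplies a complex number, its entries are read as the integers $0$ and $1$.

**Lemma 3.3.** *Let $\Omega$ be finite and let $z\in\mathbb C^\Omega$. Let $\mathcal C\subseteq\mathcal C'\subseteq\mathbb F_2^\Omega$ be linear codes containing the all-ones word. Put*

$$R=\Big|\sum_{x\in\Omega}\varepsilon_xf(x)z_x\Big|^2,$$

*where $f$ is uniform in $\mathcal C$ and the $\varepsilon_x$ are independent uniform signs. Define $R'$ in the same way from $\mathcal C'$.*

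*(a) We have $\mathbb ER\ln R\ge\mathbb ER'\ln R'$.*

*(b) Suppose that $|\Omega|=q$, and that every $z_x$ lies in $\{\pm z_0,\pm iz_0\}$ for some $z_0\ne0$. Suppose also that all words of $\mathcal C$ have even weight, and that some word of $\mathcal C'$ has odd weight. Then*

$$\mathbb ER\ln R-\mathbb ER'\ln R'\ge cq^{-2}\,\mathbb ER,\qquad\mathbb E\sqrt{R'}-\mathbb E\sqrt R\ge c|z_0|/q.$$

**Lemma 3.4.** *There is a matrix $G\in\mathbb F_2^{s\times3s}$ of rank $s$ such that the isometry*

$$V|x\rangle=2^{-(s-\kappa)/2}\sum_{w\in\mathbb F_2^{s-\kappa}}|(x,w)G\rangle,\qquad x\in\mathbb F_2^\kappa,$$

*has the following properties.*

*(a) Each setting $a\in\mathcal S_{3s}$ determines a subspace $U(a)\subseteq\mathbb F_2^\kappa$. For every $e\in a$, the vector $V^*e$ is either zero or has support equal to a coset of $U(a)$. The ratio of any two of its nonzero entries is a power of $i$.*

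*(b) Call $a$ closed if $U(a)=0$, and open if $U(a)$ has codimension at most $q$. For uniform $a$, each of these events has probability at least $\frac12-C/q$.*

**Selecting a line.** Identify $\mathbb F_2^\kappa$ with the field $\mathbb F=\mathbb F_{2^\kappa}$. Divide the $n_0$ qubits into $2k$ registers of $3s$ qubits each. For a setting $b=(a_1,\dots,a_{2k})$, put

$$U(b)=\prod_iU(a_i)\subseteq\mathbb F^{2k}.$$

Let $\mathcal R\subseteq\mathbb F^{2k}$ be the Reed–Solomon code obtained by evaluating the polynomials of degree at most $k$ at $2k$ distinct points. Its dimension over $\mathbb F_2$ is $q^3$. For each $k$-element set $T\subseteq[2k]$, the codewords vanishing outside $T$ form a line $\mathbb Fw_T$, and $w_T$ has support exactly $T$.

Say that $b$ has *type $T$* if the registers in $T$ are open and the others are closed. A uniform setting has some type with probability at least

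$$\binom{2k}k\Big(\frac12-\frac Cq\Big)^{2k}\ge cq^{-1/2}.$$

If $b$ has type $T$, then $\mathcal R\cap U(b)$ is an $\mathbb F_2$-subspace of $\mathbb Fw_T$. Its dimension is at least $\kappa-kq=q\ge\ell$.

Fix a complete flag of $\mathbb F_2$-subspaces from $\mathcal R$ down to $0$. Along the flag, the dimension of the intersection with $U(b)$ drops by at most one at each step. For a setting that has a type, it therefore equals $\ell$ at some step. The flag has $q^3+1$ members, so one of them, say $\mathcal R'$, satisfies

$$\Pr_b\big[\,b\text{ has a type and }\dim(\mathcal R'\cap U(b))=\ell\,\big]\ge cq^{-7/2}.\tag{3}$$

Fix $\mathcal R'$, and call the settings in (3) *good*. None of these choices depends on $A$.

**The random vectors.** Let $B$ be a family of $k$-element subsets of $[2k]$. Let $\mathcal P_B$ be the $\mathbb F$-span of the following monomials in $x_1,\dots,x_{2k}$:

- all monomials of degree less than $k$;
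- the monomials $x^T=\prod_{i\in T}x_i$ with $|T|=k$ and $T\notin B$.

Choose $g\in\mathcal P_B$ uniformly and put $f=\mathrm{Tr}\,g$. With independent signs $\varepsilon_x$, define

$$\phi_B=\sqrt{2/|\mathcal R'|}\ \sum_{x\in\mathcal R'}\varepsilon_xf(x)\,V^{\otimes2k}|x\rangle.$$

Each $f(x)$ is a uniform bit, so $\mathbb E\|\phi_B\|^2=1$. Write $I_B(b)$ for the mean of $\iota_b$ for this random vector. Thus

$$I_B(b)=n_0\ln2+\sum_{e\in b}\mathbb E\,p_e\ln p_e.$$

The nonzero entries of $\phi_B$ equal $\pm\sqrt{2/K}$ for some $K\le2^{n_0}$. The nonzero entries of a Pauli basis vector are powers of $i$ times $2^{-j/2}$, for some $j\le n_0$. A nonzero Gaussian integer has modulus at least one, so every nonzero $p_e$ lies in $[4^{-n_0},2]$. This gives $|\iota_b|\le n_0$.

For $e\in b$, write

$$\langle e,\phi_B\rangle=\sum_{x\in\Omega_e}\varepsilon_xf(x)z_x,$$

where the coefficients $z_x$ are nonzero and do not depend on $B$. By Lemma 3.4(a), the set $\Omega_e$ is empty or is a coset of $\mathcal R'\cap U(b)$, and the ratios of the $z_x$ are powers of $i$. The restriction of $f$ to $\Omega_e$ is uniform in a binary linear code $\mathcal C_{B,e}$. This code contains the all-ones word, and $\mathcal C_{B,e}\subseteq\mathcal C_{\emptyset,e}$.

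We claim three facts.

1. For all $B$ and $b$, we have $I_B(b)\ge I_\emptyset(b)$.
2. If every $T\in B$ contains a register that is closed in $b$, then $I_B(b)=I_\emptyset(b)$.
3. If $b$ is good and its type belongs to $B$, then $I_B(b)\ge I_\emptyset(b)+cq^{-2}$.

The first fact is Lemma 3.3(a), summed over $e$.

For the second, note that $x_i$ is constant on $\Omega_e$ when register $i$ is closed. Hence each omitted monomial $x^T$ agrees on $\Omega_e$ with a polynomial of degree less than $k$. It follows that $\mathcal C_{B,e}=\mathcal C_{\emptyset,e}$.

For the third, let $T$ be the type of $b$. Each nonempty $\Omega_e$ has the form $\{x_0+tw_T:t\in W\}$, where $W\subseteq\mathbb F$ is an $\mathbb F_2$-subspace of dimension $\ell$. We have

$$\sum_{t\in W}t^j=0\quad(0\le j<q-1),\qquad\sum_{t\in W}t^{q-1}\ne0.\tag{4}$$

Indeed, an exponent $j<q-1$ has fewer than $\ell$ binary ones, and the maps $t\mapsto t^{2^i}$ are additive. So $t^j$ has degree less than $\ell$ in the $\ell$ binary coordinates of $t$, and it sums to zero. The last sum cannot also vanish, because the Vandermonde matrix on $W$ is invertible.

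Every monomial $x^{T'}$ with $T'\ne T$ contains a variable that is constant on the line $x_0+\mathbb Fw_T$. Since $T\in B$, every $g\in\mathcal P_B$ therefore has degree less than $q-1$ in $t$. By (4), all words of $\mathcal C_{B,e}$ have even weight.

On the other hand, $x^T$ has degree exactly $q-1$ in $t$, so its sum over $\Omega_e$ is nonzero. The trace of a suitable multiple of $x^T$ is then a word of odd weight in $\mathcal C_{\emptyset,e}$. Apply Lemma 3.3(b) and use $\sum_e\mathbb Ep_e=1$. This proves the third fact.

**Adapting to the list.** Identify $\{X,Y,Z\}$ with $\mathbb Z_3$. There is a single-qubit unitary that permutes the three bases cyclically. So for each $\tau\in\mathbb Z_3^{n_0}$ there is a unitary $Q_\tau$ such that measuring $Q_\tau\phi$ in $b$ is the same as measuring $\phi$ in $b+\tau$.

Choose $\tau$ uniformly, and let $B(\tau)$ be the set of types of the good settings in $A+\tau$. With an independent uniform Pauli operator $P$, put

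$$\Psi=PQ_\tau\phi_{B(\tau)}.$$

Averaging over $P$ makes $\Psi$ isotropic. Since $P$ only permutes the outcomes of each setting, we still have $|\iota_b|\le n_0$, and

$$\mathbb E\iota_b=\mathbb E_\tau I_{B(\tau)}(b+\tau).$$

Let $I_0=\mathbb E_bI_\emptyset(b)$. This is nonnegative, because $x\ln x\ge x-1$. If $b\in A$, then $b+\tau$ is uniform, and its type lies in $B(\tau)$ whenever it is good. Facts 1 and 3, together with (3), give

$$\mathbb E\iota_b\ge I_0+cq^{-11/2}\ge I_0+5\gamma.$$

If instead $b$ is uniform, then $b+\tau$ is uniform and independent of $B(\tau)$. A given $T$ contains no closed register with probability at most $0.6^k$. Fact 2 and the union bound give

$$\mathbb E_b\mathbb E\iota_b\le I_0+2n_0\cdot2^{q/2}\cdot0.6^k\le I_0+\gamma.\qquad∎$$

### 3.3 Proof of Lemma 3.3 (comparing two codes)

Let $\lambda>0$, and let $G_1,G_2$ be independent standard real Gaussians. For $S\in\mathbb C$,

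$$e^{-\lambda|S|^2}=\mathbb E\exp\big(i\sqrt{2\lambda}\,(G_1\mathrm{Re}\,S+G_2\mathrm{Im}\,S)\big).$$

Put $\theta_x=\sqrt{\lambda/2}\,(G_1\mathrm{Re}\,z_x+G_2\mathrm{Im}\,z_x)$. Taking $S=\sum_x\varepsilon_xf(x)z_x$ and averaging the exponential over the signs gives

$$\prod_x\cos(2\theta_xf(x))=\prod_x\big(\cos^2\theta_x+(-1)^{f(x)}\sin^2\theta_x\big).$$

Expand this product and average over $f\in\mathcal C$. Only the words of the dual code survive:

$$\mathbb Ee^{-\lambda R}=\sum_{w\in\mathcal C^\perp}\mathbb E\prod_{x:\,w_x=1}\sin^2\theta_x\prod_{x:\,w_x=0}\cos^2\theta_x.\tag{5}$$

Every term is nonnegative, and $\mathcal C'^\perp\subseteq\mathcal C^\perp$. Therefore

$$\Gamma(\lambda):=\mathbb Ee^{-\lambda R}-\mathbb Ee^{-\lambda R'}\ge0.$$

For $t\ge0$ we have

$$t\ln t=\int_0^\infty\frac{e^{-\lambda t}-1+t(1-e^{-\lambda})}{\lambda^2}\,d\lambda,\qquad\sqrt t=\frac1{2\sqrt\pi}\int_0^\infty\frac{1-e^{-\lambda t}}{\lambda^{3/2}}\,d\lambda.$$

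To check the first identity, differentiate twice and compare the values at $t=0$ and $t=1$. The second is standard.

Both codes contain the all-ones word, so $\mathbb ER=\mathbb ER'=\|z\|^2/2$. Hence

$$\mathbb ER\ln R-\mathbb ER'\ln R'=\int_0^\infty\frac{\Gamma(\lambda)}{\lambda^2}\,d\lambda,\qquad\mathbb E\sqrt{R'}-\mathbb E\sqrt R=\frac1{2\sqrt\pi}\int_0^\infty\frac{\Gamma(\lambda)}{\lambda^{3/2}}\,d\lambda.\tag{6}$$

This proves (a).

For (b), multiply $z$ by a phase so that $z_0>0$. The all-ones word lies in $\mathcal C^\perp$ but not in $\mathcal C'^\perp$. So (5) gives $\Gamma(\lambda)\ge\mathbb E\prod_x\sin^2\theta_x$.

Each $\theta_x$ equals $\pm z_0\sqrt{\lambda/2}\,G_j$ for $j=1$ or $j=2$. Suppose $1\le\lambda z_0^2\le2$. With probability at least $c/q$, both numbers $z_0\sqrt{\lambda/2}\,G_j$ lie within $q^{-1/2}$ of $\pi/2$. On this event the product is at least $(1-1/q)^q\ge1/4$. Thus $\Gamma(\lambda)\ge c/q$ on this range of $\lambda$. Substitute into (6), and use $\mathbb ER=qz_0^2/2$. ∎

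### 3.4 Proof of Lemma 3.4 (open and closed registers)

We use the stabilizer formalism [19], ignoring the phases of Pauli operators. For any $G$ of rank $s$, the range of $V$ is a stabilizer code. Its stabilizer $\Sigma$ consists of the operators $X^\xi Z^\zeta$ with $\xi=(0,w)G$ for some $w$, and $G\zeta=0$. The logical operator $Z^y$ is represented by the operators with the same $\xi$ and with $G\zeta=(y,0)$.

The Pauli operators diagonal in $a$ form a subspace $L$ that equals its symplectic complement $L^\perp$. Those that preserve the code induce the logical group

$$\Lambda=\big((L\cap\Sigma^\perp)+\Sigma\big)/\Sigma.$$

This is a maximal commuting group, because

$$\big((L\cap\Sigma^\perp)+\Sigma\big)^\perp=(L+\Sigma)\cap\Sigma^\perp=(L\cap\Sigma^\perp)+\Sigma.$$

For $e\in a$, the vector $V^*e$ is zero or is a joint eigenvector of $\Lambda$.

Call $y$ *exposed* if $Z^y\in\Lambda$, and let $U(a)$ be the annihilator of the exposed vectors. The operators $Z^y\in\Lambda$ confine $V^*e$ to one coset of $U(a)$. By maximality, the $X$-parts of the elements of $\Lambda$ fill $U(a)$. The eigenvalue equations then show that any two entries in that coset differ by a power of $i$. This proves (a).

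Let $J_Y$ and $J_Z$ be the sets of positions where $a$ equals $Y$ and $Z$. Let $G_j$ denote the columns of $G$. Written out, $y$ is exposed exactly when there are $w$ and $(\zeta_j)_{j\in J_Z}$ such that $\xi=(0,w)G$ satisfies

$$\xi_j=0\quad(j\in J_Z),\qquad\sum_{j\in J_Y}\xi_jG_j+\sum_{j\in J_Z}\zeta_jG_j=(y,0).\tag{7}$$

Use (7) as the definition for matrices $G$ of any rank. Fix $a$, and choose $G$ uniformly at random.

Suppose that $|J_Z|\ge s+\kappa$. The columns indexed by $J_Z$ span $\mathbb F_2^s$ except with probability at most $2^{-\kappa}$. When they do, every $y$ is exposed, so $a$ is closed.

Now suppose that $|J_Z|\le s-\kappa$, and fix $y\ne0$. There are two kinds of solutions to (7).

- If $\xi$ vanishes on $J_Y$, then $(y,0)$ lies in the span of the columns indexed by $J_Z$. This has probability at most $2^{|J_Z|-s}\le2^{-\kappa}$.
- Otherwise $w\ne0$. Fix $w$ and $\zeta$. The first condition in (7) has probability $2^{-|J_Z|}$. Conditionally on $\xi$, the columns are independent and each is uniform on an affine hyperplane. Since some $\xi_j$ with $j\in J_Y$ is nonzero, the second condition has conditional probability at most $2^{1-s}$. There are at most $2^{s-\kappa+|J_Z|}$ pairs $(w,\zeta)$, so these solutions have total probability at most $2^{1-\kappa}$.

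The expected number of exposed vectors, including $0$, is therefore at most $4$. By Markov's inequality, $a$ is open except with probability at most $4\cdot2^{-q}$.

Finally, average over $a$. A uniform $G$ has rank $s$ with probability at least $1/2$. So there is a $G$ of rank $s$ for which the exceptions above involve at most a $10\cdot2^{-q}$ fraction of the settings. The number $|J_Z|$ is binomial with mean $s$ and variance $2s/3$. By the Berry–Esseen theorem, each of the events $|J_Z|\ge s+\kappa$ and $|J_Z|\le s-\kappa$ has probability at least $\frac12-C\kappa/\sqrt s=\frac12-C/q$. ∎

### 3.5 Proof of Lemma 3.2 (random superpositions)

Let $J=\lceil e^h\rceil$. Take independent copies $\Psi_1,\dots,\Psi_J$ of $\Psi$, and independent standard complex Gaussians $g_1,\dots,g_J$. Set

$$u=J^{-1/2}\sum_jg_j\Psi_j,\qquad p_{je}=|\langle e,\Psi_j\rangle|^2,\qquad\bar p_e=\frac1J\sum_jp_{je}.$$

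Given the $\Psi_j$, the coordinate $\langle e,u\rangle$ is a complex Gaussian of variance $\bar p_e$. Independent standard complex Gaussians satisfy $\mathbb E|\mathrm{Re}\,g\overline{g'}|=1/2$. Hence

$$2\,\mathbb EF_b(u,v)=\mathbb E\sum_{e\in b}\sqrt{\bar p_e/D}.\tag{8}$$

For the upper bound, split the terms $p_{je}$ according to whether $Dp_{je}<e^{h+\Delta}$, and use subadditivity of the square root. By Cauchy–Schwarz, the small terms contribute at most $\Pr[\iota_b<h+\Delta]^{1/2}$ to (8). Each large term satisfies

$$\sqrt{\frac{p_{je}}{JD}}\le\frac{p_{je}}{\sqrt{Je^{h+\Delta}}}.$$

So the large terms contribute at most $\sqrt{Je^{-h-\Delta}}\le2e^{-\Delta/2}$.

For the lower bound, put

$$t_e=\frac DJ\sum_jp_{je}\,\mathbf 1[Dp_{je}\le e^{h-\Delta}].$$

Isotropy gives $\mathbb Et_e\le1$. Independence then gives

$$\mathbb Et_e^2\le(\mathbb Et_e)^2+e^{-\Delta}\mathbb Et_e\le(1+e^{-\Delta})\,\mathbb Et_e.$$

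Since $\sqrt t\ge(3t-t^2)/2$ for $t\ge0$, we get $\mathbb E\sqrt{t_e}\ge(1-e^{-\Delta})\mathbb Et_e$. The right side of (8) is at least $D^{-1}\sum_e\mathbb E\sqrt{t_e}$, and $D^{-1}\sum_e\mathbb Et_e=\Pr[\iota_b\le h-\Delta]$. ∎

## 4 Outlook

For Pauli settings, prediction for a fixed state needs only $O(n)$ settings, while stable prediction for all pure states from one list needs $2^{n^{\Omega(1)}}$. We have not optimized the exponent $1/40$, and the bound is asymptotic. We do not know whether $2^{\Omega(n)}$ settings are necessary. Nor do we know whether exact agreement can be achieved with exactly pure states.

Our construction uses the product structure of the settings. It does not apply to uniformly random $n$-qubit Clifford bases. Whether polynomially many of those give universal recovery of pure states is left open.

The states we construct have long descriptions, as they must. By the union bound, a random list of polynomial size works for all pairs from any fixed family of $2^{\mathrm{poly}(n)}$ states. It would be interesting to find larger natural families for which a universal guarantee survives.

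## A Proofs of Propositions 2.1 and 2.2 (the upper bounds)

*Proof of Proposition 2.1.* Maurer's inequality [20] states that if $h$ is $\beta$-Lipschitz for the Euclidean norm, then for any family of tuples of vectors $(x_j)$,

$$\mathbb E\sup_x\sum_j\varepsilon_jh(x_j)\le\sqrt2\,\beta\ \mathbb E\sup_x\sum_{j,o}\varepsilon_{jo}x_{jo}.$$

Let $E_{jo}$ be the effects of the measurement $b_j$. Apply the inequality with $x_{jo}=\mathrm{tr}\,E_{jo}(\rho-\sigma)$, $h(x)=\frac12\sum_o|x_o|$ and $\beta=\sqrt L/2$. Our function class contains zero, so the supremum of the absolute deviation is at most the sum of the two one-sided suprema. After symmetrization, the quantity in the proposition is at most

$$\frac{C\sqrt L}m\ \mathbb E\Big\|\sum_{j,o}\varepsilon_{jo}E_{jo}\Big\|.$$

Hermitian $d\times d$ matrices satisfy $\mathbb E\|\sum_i\varepsilon_iH_i\|\le\sqrt{2\ln(2d)}\,\|\sum_iH_i^2\|^{1/2}$ [21]. Here $\sum_{j,o}E_{jo}^2\preceq mI$, which gives the claim. ∎

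*Proof of Proposition 2.2.* We may assume $m\ge n$. Let $\theta=\sqrt{(\ln d)/m}$, and define the states

$$\sigma_j\propto\exp\Big(-\theta\sum_{i<j}H_i\Big).$$

Here $H_j$ projects onto those outcomes of $b_j$ that are more likely under $\sigma_j$ than under $\rho$. Thus $\delta_{b_j}(\sigma_j,\rho)=\mathrm{tr}\,H_j(\sigma_j-\rho)$. For matrices $0\preceq H_j\preceq I$, the multiplicative weights bound [22] gives

$$\sum_{j=1}^m\mathrm{tr}\,H_j(\sigma_j-\rho)\le\theta m+\frac{\ln d}\theta=2\sqrt{m\ln d}.$$

Since $\sigma_j$ is independent of $b_j$, the left side has mean $\sum_j\mathbb E\,\delta(\sigma_j,\rho)$. Take $\hat\rho=\frac1m\sum_j\sigma_j$ and use convexity. ∎

## B Proof of Theorem 2.5 (stabilizer bases)

In this section $k$ is any large integer, and $q$ is the least power of two with $q\ge k^{2/\alpha}$. Index the computational basis by $\mathbb F_q^k$, so that $d=q^k$ and $n=k\log_2q$.

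The homogeneous polynomials of degree $q-1$ in $k$ variables form a space of dimension

$$K=\binom{q+k-2}{k-1}\ge(q/k)^{k-1}\ge2d^{1-\alpha}.$$

Distinct polynomials in this space define distinct functions. So there is a set $\mathcal W$ of $K$ nonzero points on which they take arbitrary prescribed values. No two of these points are proportional.

To each $w\in\mathcal W$ associate the basis

$$q^{-1/2}\sum_{t\in\mathbb F_q}(-1)^{\mathrm{Tr}(yt)}|x_0+tw\rangle,$$

where $y\in\mathbb F_q$ and $x_0$ runs over coset representatives of $\mathbb F_qw$. This is the joint eigenbasis of the $X$-type operators along $\mathbb F_qw$ and the $Z$-type operators that commute with them. Let $\mu$ be uniform on these $K$ bases.

Let $A\subseteq\mathcal W$ be the set of directions in the given list, so that $|A|\le K/2$. Choose $g$ uniformly among the polynomials of degree at most $q-1$ whose homogeneous part of degree $q-1$ vanishes on $A$. Put $f=\mathrm{Tr}\,g$ and

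$$u=\sqrt{2/d}\sum_x\varepsilon_xf(x)|x\rangle.$$

Let $v$ be an independent centered complex Gaussian vector with covariance $I/d$.

On a line with direction $w\in A$, the restriction of $g$ is a uniform polynomial of degree at most $q-2$. By (4) and a dimension count, it is a uniform function with sum zero. So $f$ restricts to a uniform word of even weight. On a line with direction $w\in\mathcal W\setminus A$, the restriction of $g$ is a uniform polynomial of degree at most $q-1$. So $f$ restricts to a uniform binary word.

In both cases,

$$\mathbb EF_w(u,v)=\sqrt{\frac2{\pi q}}\ \mathbb E\Big|\sum_{x\in\text{line}}\varepsilon_xf(x)\Big|.$$

This quantity takes one value on $A$ and another on $\mathcal W\setminus A$. By Lemma 3.3(b), the second value exceeds the first by at least $cq^{-3/2}$.

Let $v'$ be the projection of $v$ orthogonal to $u$. This changes each $\mathbb EF_w$ by at most $d^{-1/2}$. Since $|A|\le K/2$ and $\mathbb E\|u\|\|v'\|\le1$, the random variable

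$$\mathbb E_{w\sim\mu}F_w(u,v')-\frac1m\sum_jF_{b_j}(u,v')-\frac c4\,q^{-3/2}\|u\|\|v'\|$$

has positive mean for large $k$. Choose an outcome where it is positive, normalize $u$ and $v'$, and apply (1). Finally, $q\le2n^{2/\alpha}$, so $\frac c4q^{-3/2}\ge n^{-4/\alpha}$ for large $k$. ∎
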